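# The optimality gap of topologically stationary domains in compliance robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much material an elastic structure can waste if its stability radius, penalized by the volume, cannot be improved at first order by nucleating $k$ small inclusions at once. The two phases are isotropic and proportional, with stiffness ratio $\varepsilon\in(0,1)$, and the loads act on the boundary. Let $n$ be the number of linearly independent critical loads. If $k\ge n$, we prove in every dimension that the volume is within an explicit factor of the volume of any structure which is at least as robust. The factor does not depend on the geometry. It is bounded in $n$ for $k\ge 2n$, and in $\varepsilon$ if both balls and thin enough needles may be nucleated. For inclusions of bounded elongation, planar traction examples show that no such factor exists if $k<n$. In the plane, for $n=1$ and Poisson ratio $1/3$, the best factor is exactly $(2+\varepsilon)/(\varepsilon(1+2\varepsilon))$ with discs, and at most $9$ with all ellipses.

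*Mathematics Subject Classification.* 49Q10, 74P05, 74P15, 90C26.

*Key words and phrases.* Stability radius, Robust compliance, Topological derivative, Global optimality, Spectral sparsification.

## Introduction

Consider an elastic structure $\Omega$ under an uncertain load $\bar f+B\xi$, where $\xi$ ranges over a Hilbert space. Given a threshold $\alpha$ for the compliance $\mathcal C$, its stability radius is

$$R(\Omega)=\sup\{r>0 \mid \mathcal C(\Omega,\bar f+B\xi)\le\alpha \text{ whenever } \|\xi\|\le r\}.$$

The loads at distance $R(\Omega)$ from $\bar f$ which reach the threshold are called critical. This criterion is a counterpart of the worst case compliance of [9, 12]. Amstutz and Ciligot-Travain [5] described its critical loads and computed its topological derivative. Using the algorithm of [3], they then looked for a domain which the nucleation of a small ball cannot improve. They pointed out that such a domain need not be globally optimal. They also observed that the derivative is superadditive, so that several inclusions are worth at least the sum of their separate effects.

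These two observations suggest the following question. *How far from the global optimum can a domain be if no $k$ simultaneous inclusions improve it, and how large must $k$ be for this test to certify anything?*

Call such a domain $k$-stationary. Fix the material, the stiffness ratio $\varepsilon$ of the weak phase, and the family of inclusion shapes. We define the gap $\mathcal G(k,n)$ as the supremum of $|\Omega|/|\Omega'|$ over all geometries and boundary loadings. Here $\Omega$ is $k$-stationary, its critical loads span a space of dimension $n$, and $R(\Omega')\ge R(\Omega)$. We obtain three results.

1. In every dimension, if $k\ge n$, then
$$\mathcal G(k,n)\le K(k,n)\,\kappa,\qquad K(k,n)\le128\Big(\frac{k}{k-n+1}\Big)^5,$$
and $K(k,n)=1$ for $k\ge n(n+1)/2$. The constant $\kappa$ is $O(1/\varepsilon)$ for balls. It is $O(1+\delta/\varepsilon)$ if needles of axis ratio $\delta$ are also allowed.

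2. In the plane, for shapes of bounded elongation, $\mathcal G(k,n)=+\infty$ whenever $k<n$. For $k\ge n$, the gap stays bounded along a sequence of pairs $(k,n)$ if and only if $k/(k-n+1)$ does.

3. In the plane, for $n=1$ and the ellipses of axis ratio at least $\delta$, the order $1+\delta/\varepsilon$ is optimal. For discs and Poisson ratio $1/3$,
$$\mathcal G(k,1)=\frac{2+\varepsilon}{\varepsilon(1+2\varepsilon)}.$$

For instance, take Poisson ratio $1/3$ and $\varepsilon=10^{-3}$ in the plane. The one-disc test of [5] certifies the volume up to a factor of about $2000$ if the critical load is unique. With two critical loads it gives no guarantee at all. A test with two ellipses certifies a factor $9$ in both cases.

Global optimality in structural design has been addressed for discretized or discrete instances, by branching [19], moment hierarchies [21] and semidefinite relaxation [10]. These methods compute a certificate for each instance. Elongated inclusions are known to strengthen the *necessary* optimality conditions, see [8, 22]. Simultaneous inclusions are used in [4] to derive optimality conditions under constraints, and are expanded to second order in [20]. To our knowledge, neither an a priori bound on the gap nor the threshold $k=n$ has been obtained before. The nearest analogue we know is in E-optimal experimental design, where single exchanges can stall at bad solutions [15].

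Our upper bound uses two known ideas. One is the energy comparison behind the sufficient conditions of Prager and Taylor [18]. The other is the barrier method of Batson, Spielman and Srivastava [6]. Our lower bounds come from exact solutions in beams under pure traction, with uncertainty sets chosen for the purpose.

Section 1 fixes the setting. Section 2 expresses $k$-stationarity and estimates the polarization forms. The upper bound is proved in section 3 and the lower bounds in section 4. The appendix contains the sparsification lemma.

## 1. General setting

Let $D\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz open set, with boundary split into $\Gamma_D$ and $\Gamma_N$. We allow two cases.

- If $\Gamma_D$ has positive measure, $\mathcal V$ consists of the fields of $H^1(D)^N$ vanishing on $\Gamma_D$.
- If $\Gamma_D=\emptyset$, $\mathcal V$ is $H^1(D)^N$ modulo rigid motions.

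A *load* is an element of $L^2(\Gamma_N)^N$, with zero resultant force and moment in the second case.

The Hooke tensor is $He=2\mu_Le+\lambda_L(\operatorname{tr}e)I$, with $\mu_L>0$ and $N\lambda_L+2\mu_L>0$. We set $\sigma_0=\operatorname{diag}(1,0,\dots,0)$ and $e_0=H^{-1}\sigma_0$. The Young modulus is $E=1/(e_0:\sigma_0)$. For $N=2$ the Poisson ratio is $\lambda_L/(\lambda_L+2\mu_L)$, so that the value $1/3$ corresponds to $\lambda_L=\mu_L$.

Fix $\varepsilon\in(0,1)$. A *density* is a measurable function $\chi:D\to[0,1]$, with volume $|\chi|=\int_D\chi$. We put $\rho_\chi=\varepsilon+(1-\varepsilon)\chi$ and

$$\langle A_\chi u,v\rangle=\int_D\rho_\chi He(u):e(v),\qquad \|f\|_\chi^2=2\,\mathcal C(\chi,f)=\langle f,A_\chi^{-1}f\rangle .$$

A *domain* is a nonempty open set $\Omega\subset D$ with negligible boundary, not necessarily connected. It is identified with its characteristic function. We write $e_f=e(A_\Omega^{-1}f)$. This strain is smooth in $D\setminus\partial\Omega$.

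The uncertainty is given by a load $\bar f$, a separable Hilbert space $\mathcal H\neq\{0\}$, and a bounded injective operator $B$ from $\mathcal H$ into the loads. Then $B$ is compact as a map into $\mathcal V'$. The radius $R(\chi)$ is defined as in the introduction when $\mathcal C(\chi,\bar f)<\alpha$. Following [5], we write

$$J_{SR}(\chi)=\tfrac12R(\chi)^2,\qquad J_{WC}(\chi,r)=\sup_{\|\xi\|\le r}\mathcal C(\chi,\bar f+B\xi).$$

For $r>0$, we have $R(\chi)\ge r$ if and only if $J_{WC}(\chi,r)\le\alpha$.

Let $\Omega$ be a domain with $\mathcal C(\Omega,\bar f)<\alpha$. Its set of critical loads is

$$Z=\{\bar f+B\xi \mid \|\xi\|=R(\Omega),\ \mathcal C(\Omega,\bar f+B\xi)=\alpha\}.$$

By [5, Theorems 2.1 and 2.5], the corresponding parameters $\xi$ form a point or a finite dimensional sphere. Thus $Z$ is nonempty and compact, and

$$F=\operatorname{span}Z\quad\text{has finite dimension } n\ge1 .$$

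The functional to be minimized is $\mathcal J(\Omega)=\Phi(J_{SR}(\Omega))+\ell|\Omega|$, where $\ell>0$ and $\Phi$ is a fixed smooth function with $\Phi'<0$.

## 2. Topological derivative for several inclusions

### 2.1. Notation

A *shape* is a bounded connected Lipschitz open set of unit volume. We fix a nonempty family $\mathcal S$ of shapes, invariant under rotations. For a symmetric matrix $e$ and a shape $\omega$, put $W(e)=(1-\varepsilon)He:e$ and

$$P^+_\omega(e)=\inf_v\Big\{\int_\omega W(e+e(v))+\varepsilon\int_{\mathbb R^N}He(v):e(v)\Big\},$$

$$P^-_\omega(e)=\sup_v\Big\{\int_\omega W(e+e(v))-\int_{\mathbb R^N}He(v):e(v)\Big\},$$

where $v\in C_c^\infty(\mathbb R^N)^N$. These are the polarization forms of a stiff inclusion and of a weak inclusion, respectively. The choice $v=0$ gives

$$0\le P_\omega^+\le W\le P^-_\omega. \tag{2.1}$$

A *perturbation with $k$ sites* consists of distinct points $x_1,\dots,x_k\in D\setminus\partial\Omega$, shapes $\omega_i\in\mathcal S$ and weights $\theta_i>0$. The domain $\Omega_t$ is obtained by exchanging the phases in the sets $x_i+(\theta_it)^{1/N}\omega_i$. The following expansion is classical, see [1, 2], and [4] for the additivity:

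$$\|f\|_\Omega^2-\|f\|^2_{\Omega_t}=t\sum_{x_i\notin\Omega}\theta_iP^+_{\omega_i}(e_f(x_i))-t\sum_{x_i\in\Omega}\theta_iP^-_{\omega_i}(e_f(x_i))+o(t). \tag{2.2}$$

The remainder is uniform on bounded sets of loads. Indeed, the left hand side equals

$$\min_{v\in\mathcal V}\int_D(\rho_{\Omega_t}-\rho_\Omega)H(e_f+e(v)):(e_f+e(v))+\rho_\Omega He(v):e(v).$$

This is a quadratic form in the restriction of $e_f$ to the inclusions, bounded on $L^2$ uniformly in $t$. By interior regularity, freezing $e_f$ at the sites changes it by $O(t^{1+1/N})\|f\|_\Omega^2$. What remains is a form in finitely many variables, for which pointwise convergence is uniform on bounded sets.

### 2.2. Optimality condition

By [5, Theorem 3.6], $J_{SR}$ is Hadamard semidifferentiable with respect to the coefficients of the quadratic function $\xi\mapsto\mathcal C(\Omega,\bar f+B\xi)$. Its derivative along a variation $\dot{\mathcal C}$ is $\min_{f\in Z}\bar\mu\,\dot{\mathcal C}(f)$, where $\bar\mu<0$ is the Lagrange multiplier of the problem defining $J_{SR}$. Set

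$$p=\frac{2\ell}{\bar\mu\,\Phi'(J_{SR}(\Omega))}>0,\qquad 
g_{x,\omega}(f)=\begin{cases}P^+_\omega(e_f(x))/p-1&\text{if }x\in D\setminus\overline\Omega,\\ 1-P^-_\omega(e_f(x))/p&\text{if }x\in\Omega.\end{cases}$$

Any value $p>0$ can be obtained by choosing $\ell$. From (2.2) and the chain rule,

$$\frac{d}{dt}[\mathcal J(\Omega_t)]_{|t=0}=-\ell\,\min_{f\in Z}\sum_i\theta_i\,g_{x_i,\omega_i}(f). \tag{2.3}$$

**Definition 2.1.** The domain $\Omega$ is *$k$-stationary* if (2.3) is nonnegative for every perturbation with at most $k$ sites.

For $k=1$ and balls, this is the optimality condition used in [5]. In general it means that

$$\text{no positive combination of at most $k$ functions $g_{x,\omega}$ is positive on all of } Z. \tag{2.4}$$

The sites need not be distinct in (2.4). Indeed, positivity on the compact set $Z$ survives a small displacement of the sites.

### 2.3. Bounds on the polarization forms

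**Definition 2.2.** A number $\kappa=c_+c_-$, with $c_\pm>0$, is *admissible* for $\mathcal S$ if there exist $\omega_\pm\in\mathcal S$ such that

$$\int_{SO(N)}P^+_{U\omega_+}\,dU\ge \frac W{c_+},\qquad \int_{SO(N)}P^-_{U\omega_-}\,dU\le c_-W,$$

where $dU$ is the Haar probability measure.

By (2.1), we always have $\kappa\ge1$.

For the ball, let $e^{(1)}$ and $e^{(2)}$ be the spherical and deviatoric parts of $e$. Eshelby's solution [13, 17] gives

$$P^+(e)=\sum_{i=1}^2\frac{\varepsilon\,W(e^{(i)})}{\varepsilon+(1-\varepsilon)s_i},\qquad P^-(e)=\sum_{i=1}^2\frac{W(e^{(i)})}{1-(1-\varepsilon)s_i}, \tag{2.5}$$

with

$$s_1=\frac{N\lambda_L+2\mu_L}{N(\lambda_L+2\mu_L)},\qquad s_2=\frac{2(N\lambda_L+2(N+1)\mu_L)}{N(N+2)(\lambda_L+2\mu_L)}.$$

Both numbers lie in $(0,1)$. Put $s=\max(s_1,s_2)$. If $\mathcal S$ contains the ball, then

$$\kappa_{\rm ball}=\frac{\varepsilon+(1-\varepsilon)s}{\varepsilon\,(1-(1-\varepsilon)s)} \tag{2.6}$$

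is admissible. Needles remove the factor $1/\varepsilon$.

**Lemma 2.3.** *Suppose that $\mathcal S$ contains the ball and an ellipsoid with semi-axes proportional to $(1,\delta,\dots,\delta)$, where $0<\delta\le1$. Then $\kappa=C(1+\delta/\varepsilon)$ is admissible, with $C$ depending only on $N$ and $\lambda_L/\mu_L$. For $N=2$ and Poisson ratio $1/3$, one can take $\kappa=9+24\,\delta/\varepsilon$.*

*Proof.* Let $\omega$ be the ellipsoid, with long axis along $x_1$, and let $\psi$ be its Newtonian potential, $\Delta\psi=1_\omega$. The depolarization factor [17] is

$$d=\int_{\mathbb R^N}|\nabla\partial_1\psi|^2=\frac{\delta^{N-1}}2\int_0^\infty\frac{dz}{(z+1)^{3/2}(z+\delta^2)^{(N-1)/2}}.$$

This expression is nonincreasing in $N$ and equals $\delta/(1+\delta)$ for $N=2$. Hence $d\le\delta$. For $v\in C_c^\infty(\mathbb R^N)^N$ we have

$$\Big|\int_\omega\partial_1v_1\Big|^2=\Big|\int\nabla\partial_1\psi\cdot\nabla v_1\Big|^2\le\delta\int|\nabla v|^2,\qquad \int He(v):e(v)\ge\mu_L\int|\nabla v|^2,$$

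where the last inequality uses $\lambda_L+\mu_L\ge0$.

For every symmetric matrix $y$ and every real $t$, we have $W(y)\ge2ty_{11}-t^2/((1-\varepsilon)E)$. Inserting this in the definition of $P_\omega^+$ yields

$$P^+_\omega(e)\ge\sup_t\Big\{2te_{11}-t^2\Big(\frac1{(1-\varepsilon)E}+\frac\delta{\varepsilon\mu_L}\Big)\Big\}\ge\frac{(1-\varepsilon)E\,e_{11}^2}{1+E\delta/(\varepsilon\mu_L)}.$$

The average of $e_{11}^2$ over rotations is $(2|e|^2+(\operatorname{tr}e)^2)/(N(N+2))$. It is at least $He:e/(c_0E)$ for some $c_0$ depending only on $N$ and $\lambda_L/\mu_L$. We can therefore take $c_+=c_0(1+E\delta/(\varepsilon\mu_L))$. By (2.5), the ball allows $c_-=1/(1-s)$.

If $N=2$ and $\lambda_L=\mu_L$, then $E=8\mu_L/3$, $c_0=3$ and $s=2/3$. ∎

For $N=2$, we say that $\mathcal S$ is *$\delta$-thick* if each of its shapes lies in a disc of area $1/\delta$. This is what we mean by bounded elongation. The ellipses of axis ratio in $[\delta,1]$ form such a family.

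**Lemma 2.4.** *If $N=2$ and $\mathcal S$ is $\delta$-thick, then*

$$P^+_\omega\le\Big(1+\frac{(1-\varepsilon)\delta}{C_0\,\varepsilon}\Big)^{-1}W\qquad\forall\omega\in\mathcal S,$$

*with $C_0$ depending only on $\lambda_L/\mu_L$.*

*Proof.* Center the disc at the origin. Let $\zeta$ be a fixed cutoff function, rescaled so that it equals $1$ on the disc. The field $v(x)=-t\zeta(x)\,ex$ gives

$$P^+_\omega(e)\le\big[(1-\varepsilon)(1-t)^2+C_0\varepsilon t^2/\delta\big]He:e.$$

It remains to minimize over $t$. ∎

## 3. Upper bound for the gap

### 3.1. Notation

For integers $q\ge n$ and $q'\ge1$, set

$$\lambda_q^-=\Big(1-\sqrt{\tfrac{n-1}q}\Big)^2,\qquad\lambda_{q'}^+=\Big(1+\sqrt{\tfrac{n-1}{q'}}\Big)^2 .$$

For $k\ge n$, define

$$K(k,n)=\begin{cases}1&\text{if }k\ge n(n+1)/2,\\ \min\{\lambda^+_{q'}/\lambda^-_q \mid q\ge n,\ q'\ge1,\ q+q'=k\}&\text{if }n<k<n(n+1)/2,\\ 128\,n^5&\text{if }k=n\ge2.\end{cases}$$

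If $j=k-n+1\ge2$, the choice $q'=\lfloor j/2\rfloor$ gives $\lambda^+_{q'}\le6k/j$ and $\lambda_q^-\ge(j/4k)^2$. Hence $K\le96(k/j)^3$ for $k>n$, and in all cases

$$1\le K(k,n)\le128\Big(\frac k{k-n+1}\Big)^5. \tag{3.1}$$

The choice $q'=\lfloor k/2\rfloor$ shows that $K\le9$ for $k\ge8n$, and that $K\to1$ as $k/n\to\infty$.

### 3.2. Descent directions with few sites

**Proposition 3.1.** *Let $x\mapsto a(x)$ and $y\mapsto b(y)$ be integrable maps from two probability spaces into the nonnegative quadratic forms on $F$, with means $\bar a$ and $\bar b$. Suppose that $k\ge n$ and that*

$$\bar a\ge\gamma\,\bar b\ \text{ on } Z,\qquad\text{where }\gamma>K(k,n).$$

*Then some positive combination of at most $k$ of the functions $a(x)-1$ and $1-b(y)$ is positive on $Z$. If $Z$ has at most $k$ elements, the condition $\gamma>1$ suffices.*

*Proof.* The positive definite form $I_F=\mathcal C(\Omega,\cdot)/\alpha$ equals $1$ on $Z$. We distinguish three cases.

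*First case: $k\ge\min\{n(n+1)/2,\operatorname{card}Z\}$.* On $Z$ we have

$$(\bar a-1)+\gamma(1-\bar b)\ge\gamma-1>0.$$

In finite dimension, a mean belongs to the convex hull of the values. The left hand side is therefore a positive combination of functions $a(x)-1$ and $1-b(y)$. All of these are restrictions to $Z$ of quadratic forms on $F$, and such restrictions form a space of dimension at most $k$. Carathéodory's theorem for cones gives the result.

*Second case: $n<k<n(n+1)/2$.* Let $q,q'$ realize $K(k,n)$. Lemma A.1 provides an average $\tilde a$ of $q$ forms $a(x)$, and an average $\tilde b$ of $q'$ forms $b(y)$, such that $\tilde a\ge\lambda_q^-\bar a$ and $\tilde b\le\lambda^+_{q'}\bar b$. On $Z$,

$$(\tilde a-1)+\frac\gamma K(1-\tilde b)\ge\lambda_q^-(\bar a-\gamma\bar b)+\frac\gamma K-1>0.$$

*Third case: $k=n\ge2$.* The previous argument would need one more site. We save it by offering Lemma A.1 a fictitious form.

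Write $\lambda=\lambda_n^-\ge1/(4n^2)$. Since $\gamma>128n^5$, there exists $c$ with

$$2/\lambda<c<\lambda\gamma/(4n).$$

Consider the random form which is distributed as $a$ with probability $1/2$, and equals $cI_F$ otherwise. Apply Lemma A.1 to it with $q=n$. If $a(x_1),\dots,a(x_{m})$ are the genuine forms among the $n$ selected ones, we get on $Z$

$$\frac1n\sum_{i=1}^{m}a(x_i)+\Big(1-\frac{m}n\Big)c\ge\frac\lambda2(\bar a+c)>\frac\lambda2\bar a+1 .$$

If $m=n$, then $\sum_i(a(x_i)-1)>0$ on $Z$ and we are done.

If $m<n$, one site is still available. Since $\lambda_1^+\le2n$, Lemma A.1 gives $y$ with $b(y)\le2n\bar b$. Then, on $Z$,

$$\frac1n\sum_{i=1}^{m}(a(x_i)-1)+\frac{\lambda\gamma}{4n}(1-b(y))\ge\frac\lambda2(\bar a-\gamma\bar b)-c+\frac{\lambda\gamma}{4n}>0.\qquad∎$$

### 3.3. Global comparison

**Theorem 3.2.** *Let $\kappa$ be admissible for $\mathcal S$, and let $\Omega$ be $k$-stationary with $k\ge n$. Put $r=R(\Omega)$ and $K=K(k,n)$. Then every density $\chi$ with $R(\chi)\ge R(\Omega)$ satisfies*

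$$|\Omega|\,J_{WC}(\Omega,r)\le K\kappa\,|\chi|\,J_{WC}(\chi,r). \tag{3.2}$$

*Consequently:*

1. *every density with $R(\chi)\ge R(\Omega)$ has volume at least $|\Omega|/(K\kappa)$, so that $\mathcal G(k,n)\le K\kappa$;*
2. *every density with $|\chi|\le|\Omega|$ satisfies $J_{WC}(\chi,r)\ge J_{WC}(\Omega,r)/(K\kappa)$.*

*If $\Omega$ has at most $k$ critical loads, the estimates for $\Omega$ hold with $K=1$.*

*Proof.* We have $J_{WC}(\Omega,r)=\alpha$. Set $\tau=\alpha/J_{WC}(\chi,r)\ge1$.

*Step 1.* Let $f\in Z$ and $u=A_\Omega^{-1}f$. The Cauchy–Schwarz inequality gives

$$(2\alpha)^2=\langle f,u\rangle^2\le\|f\|_\chi^2\,\langle A_\chi u,u\rangle\le\frac{2\alpha}\tau\langle A_\chi u,u\rangle .$$

Hence $\langle A_\chi u,u\rangle\ge\tau\langle A_\Omega u,u\rangle$. As $\tau\ge1$, this implies $\int_D\chi W(e_f)\ge\tau\int_\Omega W(e_f)$, that is,

$$\int_{D\setminus\overline\Omega}\chi\,W(e_f)\ge\int_\Omega(\tau-\chi)W(e_f)\qquad\forall f\in Z. \tag{3.3}$$

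*Step 2.* Put $v_+=\int_{D\setminus\overline\Omega}\chi$ and $v_-=\int_\Omega(\tau-\chi)$. We claim that $v_-\le K\kappa v_+$. We may assume $v_->0$.

Suppose first that $v_+=0$. Applying (3.3) to a basis of $F$ contained in $Z$, we find $x\in\Omega$ such that $e_f(x)=0$ for all $f\in F$. Then $g_{x,\omega}=1$ on $Z$, contrary to (2.4). Thus $v_+>0$.

Equip $(D\setminus\overline\Omega)\times SO(N)$ with the probability measure $\chi\,dx\,dU/v_+$, and $\Omega\times SO(N)$ with $(\tau-\chi)\,dy\,dU/v_-$. On these spaces consider the quadratic forms

$$a(x,U)(f)=P^+_{U\omega_+}(e_f(x))/p,\qquad b(y,U)(f)=P^-_{U\omega_-}(e_f(y))/p .$$

They are integrable because the strains are square integrable. Definition 2.2 and (3.3) give

$$\bar a\ge\frac{v_-}{\kappa v_+}\,\bar b\quad\text{on }Z.$$

If $v_->K\kappa v_+$, Proposition 3.1 contradicts (2.4). This proves the claim.

*Step 3.* Since $K\kappa\ge1$,

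$$\tau|\Omega|=v_-+\int_\Omega\chi\le K\kappa\,v_++\int_\Omega\chi\le K\kappa|\chi|.$$

This is (3.2), and item 1 follows. Item 2 follows from (3.2) if $J_{WC}(\chi,r)\le\alpha$, and is trivial otherwise. ∎

*Remark 3.3.* We do not assert that stationary domains exist for given data. Read in the other direction, the theorem applies to every domain: if an equally robust competitor has volume less than $|\Omega|/(K\kappa)$, then for each $\ell>0$ there is a descent direction with at most $k$ sites.

*Remark 3.4.* Suppose only that (2.3) is at least $-\eta\ell\sum_i\theta_i$, with $0\le\eta<1$. Then the theorem holds with $\kappa(1+\eta)/(1-\eta)$ in place of $\kappa$. It suffices to use $a/(1+\eta)$ and $b/(1-\eta)$ in Step 2.

## 4. Lower bounds for the gap

### 4.1. Notation

In this section $N=2$, the family $\mathcal S$ is $\delta$-thick, $D$ is a rectangle and $\Gamma_D=\emptyset$. The interfaces of $\Omega$ are horizontal lines.

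The Airy stress of a function $\psi$ has components $\sigma_{11}=\partial_{22}\psi$, $\sigma_{12}=-\partial_{12}\psi$ and $\sigma_{22}=\partial_{11}\psi$. It is divergence free. If $\psi$ is biharmonic, then $H^{-1}\sigma$ is the strain of a displacement.

We call $\sigma$ *adapted* if it is the Airy stress of a function biharmonic near $\overline D$, and if $\sigma_{12}=\sigma_{22}=0$ on the interfaces. In that case $\rho_\Omega\sigma$ is divergence free in $D$. With $\mathbf n$ the outer normal, the *associated load* $f=\rho_\Omega\sigma\mathbf n$ therefore satisfies

$$e_f=H^{-1}\sigma,\qquad\|f\|_\Omega^2=\int_D\rho_\Omega H^{-1}\sigma:\sigma .$$

Competitors are estimated by the complementary energy principle. If $T\in L^2$ is symmetric and divergence free, with $T\mathbf n=f$, then

$$\|f\|_{\Omega'}^2\le\int_D\rho_{\Omega'}^{-1}H^{-1}T:T. \tag{4.1}$$

### 4.2. Beam in bending

This example shows the influence of the inclusion shapes. It is an I-beam whose flanges lie too close to the neutral axis.

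**Theorem 4.1.** *Let $N=2$ and let $\mathcal S$ be $\delta$-thick. For every $k\ge1$,*

$$\mathcal G(k,1)\ge\kappa_0:=\frac{\inf_{\omega\in\mathcal S}P^-_\omega(e_0)}{\sup_{\omega\in\mathcal S}P^+_\omega(e_0)}\ge1+\frac{(1-\varepsilon)\delta}{C_0\,\varepsilon}.$$

*For the family of ellipses of axis ratio in $[\delta,1]$, the gap $\mathcal G(k,1)$ is thus comparable to $1+\delta/\varepsilon$, with constants depending only on the Poisson ratio. For discs and Poisson ratio $1/3$, it equals $(2+\varepsilon)/(\varepsilon(1+2\varepsilon))$.*

*Proof.* The bound on $\kappa_0$ follows from (2.1) and Lemma 2.4.

*Step 1: the data.* Let $y=\kappa_0^{-1/2}<1$ and $\beta>y^2$. In $D=(-L,L)\times(-1,1)$ consider

$$\Omega=\{y<|x_2|<y+h\},\qquad\Omega'=\{|x_2|>1-\beta h\}.$$

Put $m=\int_{-1}^1\rho_\Omega x_2^2\,dx_2$, and define $m'$ likewise with $\Omega'$. Then

$$m'-m=2(1-\varepsilon)(\beta-y^2)h+O(h^2).$$

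We fix $h$ so small that $m'>m$.

The stress $\sigma=x_2\sigma_0$ is adapted. Let $\bar f$ be its associated load, so that $\|\bar f\|_\Omega^2=2Lm/E$. Take $\mathcal H=\mathbb R$, $B\xi=\xi\bar f$ and any $\alpha>\mathcal C(\Omega,\bar f)$. Then $R(\chi)=\sqrt{2\alpha}/\|\bar f\|_\chi-1$. The only critical load of $\Omega$ is $f=(1+R(\Omega))\bar f$.

*Step 2: stationarity.* We have $e_f=(1+R(\Omega))x_2e_0$. Choose $\ell$ so that

$$p=(1+R(\Omega))^2\sup_{\omega\in\mathcal S}P_\omega^+(e_0).$$

Outside $\Omega$, we have $g_{x,\omega}(f)\le0$ because $|x_2|\le1$. In $\Omega$, the same inequality holds because $x_2^2\ge1/\kappa_0$. Hence $\Omega$ is $k$-stationary for all $k$.

*Step 3: the competitor.* Define $\varphi$ by

$$\varphi''(x_2)=\Big(\rho_\Omega-\frac m{m'}\rho_{\Omega'}\Big)x_2,\qquad\varphi(-1)=\varphi'(-1)=0 .$$

The function $\varphi''$ is odd and has zero first moment. Hence $\varphi(1)=\varphi'(1)=0$ as well.

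Let $\zeta$ be a fixed smooth function, equal to $1$ near $0$ and vanishing on $[1,\infty)$. For $L>1$, let $T_0$ be the Airy stress of $\zeta(L-|x_1|)\varphi(x_2)$. The field $T=(m/m')\rho_{\Omega'}\sigma+T_0$ is divergence free, and $T\mathbf n=\bar f$. The correction $T_0$ is bounded independently of $L$ and is supported within unit distance of the ends. By (4.1),

$$\|\bar f\|^2_{\Omega'}\le\frac{2Lm^2}{m'E}+O(1)<\frac{2Lm}E$$

for $L$ large. Thus $R(\Omega')>R(\Omega)$, while $|\Omega|/|\Omega'|=1/\beta$. Letting $\beta\downarrow y^2$ proves that $\mathcal G(k,1)\ge\kappa_0$.

*Step 4: the two particular families.* For ellipses, the matching upper bound is given by Theorem 3.2 and Lemma 2.3. For discs and Poisson ratio $1/3$, we have $s_1=s_2=2/3$. Then (2.5) gives $\kappa_0=\kappa_{\rm ball}$, and (2.6) gives the stated value. ∎

*Remark 4.2.* For very thin flanges, the weak phase stores most of the energy. Large gaps do not require this. For discs and small $\varepsilon$, the same proof applies with $y=h=\varepsilon^{1/4}$ and $\beta=3\varepsilon^{1/2}$, since $y^2\ge1/\kappa_0$ and $m'>m$. The weak phase then stores a fraction $O(\varepsilon^{1/4})$ of the energy, and $|\Omega|/|\Omega'|=\varepsilon^{-1/2}/3$.

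### 4.3. Beam in tension

We turn to the number of sites. The idea is to give the structure more weak spots than a perturbation can visit.

**Theorem 4.3.** *Let $N=2$ and let $\mathcal S$ be $\delta$-thick.*

1. *If $1\le k<n$, then $\mathcal G(k,n)=+\infty$.*
2. *There exist $c_*,\Lambda_0>0$, depending only on $H$, $\varepsilon$ and $\delta$, such that*
$$\mathcal G(k,n)\ge c_*\,\frac k{k-n+1}\qquad\text{whenever } k\ge n \text{ and } \frac k{k-n+1}\ge\Lambda_0 .$$

In the rest of this section, constants depend only on $H$, $\varepsilon$ and $\delta$. For an integer $M\geq1$ and $L\ge1$, take

$$D=(0,ML)\times(-1,1),\qquad\Omega=D\cap\{x_2>0\}.$$

We partition $D$ into $M$ consecutive cells of length $L$, centered at the abscissas $z_i=(i-\frac12)L$.

Let $\sigma_*$ be the Airy stress of a multiple of

$$\psi(x)=x_2\operatorname{Im}\exp\big(-(x_1+\mathrm ix_2)^2\big).$$

This function is biharmonic, odd in $x_1$ and even in $x_2$. It vanishes with its gradient on $\{x_2=0\}$. Hence $\sigma_*$ is adapted. Moreover $|\sigma_*(x)|\le Ce^{-4|x_1|}$ on the strip $\Sigma=\mathbb R\times(-1,1)$. We choose the multiple so that

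$$(1+\varepsilon)\int_{\mathbb R\times(0,1)}H^{-1}\sigma_*:\sigma_*=1 .$$

For $1\le i\le M$, put $\sigma_i(x)=\sigma_*(x_1-z_i,x_2)$. Let $f_0$ be the load associated with $\sigma_0$. For $y\in\mathbb R^M$, let $f(y)$ be the load associated with $\sum_{i=1}^My_i\sigma_i$. We denote by $(\cdot,\cdot)_\Omega$ the scalar product of the norm $\|\cdot\|_\Omega$.

**Lemma 4.4.**

1. *We have $\|f_0\|_\Omega^2=(1+\varepsilon)ML/E$. As $L\to\infty$, uniformly in $M$ and $y$,*
$$\|f(y)\|_\Omega=(1+o(1))|y|,\qquad(f_0,f(y))_\Omega=o(1)|y|.$$
2. *There exist $w>0$ and $c\in(0,1)$ such that, for $L$ large and all $M$, the domain $\Omega'=D\cap\bigcup_i\{|x_1-z_i|<w\}$ satisfies*
$$\frac{|\Omega|}{|\Omega'|}=\frac L{4w},\qquad\|f(y)\|_{\Omega'}\le(1-c)\|f(y)\|_\Omega\quad\forall y\in\mathbb R^M .$$
*Also, $\|f\|_{\Omega'}^2\le\varepsilon^{-1}\|f\|^2_\Omega$ for every load $f$.*
3. *There exist a value of $p$ and a constant $\eta>0$ such that $|He_f(x)-\sigma_0|\le\eta$ implies $g_{x,\omega}(f)\le0$ for all $\omega\in\mathcal S$.*

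*Proof.* We have $\int_\Sigma|\sigma_i||\sigma_l|\le Ce^{-2|i-l|L}$. Consider a Gram matrix of $\sigma_1,\dots,\sigma_M$ with any weight bounded by $1/\varepsilon$. Summing along rows shows that its off-diagonal part has operator norm $O(e^{-2L})$. With the weight $\rho_\Omega$, the diagonal entries tend to $1$ uniformly. This gives the estimate of $\|f(y)\|_\Omega$.

The function $H^{-1}\sigma_0:\sigma_*$ is odd in $x_1$, so its integral over each horizontal line vanishes. Therefore

$$|(f_0,f(y))_\Omega|\le C|y|\sum_i\int_{\Sigma\setminus D}|\sigma_i|\le Ce^{-2L}|y|.$$

The value of $\|f_0\|_\Omega$ is immediate, and item 1 is proved.

For item 2, apply (4.1) with $T=\rho_\Omega\sum_iy_i\sigma_i$. The resulting weight is $\rho_\Omega^2/\rho_{\Omega'}$. It equals $1$ in the upper half of $\Omega'$ and $\varepsilon^2$ in the lower half, and it is at most $1/\varepsilon$ elsewhere. The diagonal entries are thus at most

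$$\frac{1+\varepsilon^2}{1+\varepsilon}+Ce^{-8w},$$

which is less than $1$ for $w$ large. This gives the estimate of $\|f(y)\|_{\Omega'}$. The last assertion of item 2 follows from $A_{\Omega'}\ge\varepsilon A_\Omega$.

For item 3, Lemma 2.4 gives $\beta<1$ with $P^+_\omega\le\beta W$ for all $\omega\in\mathcal S$. Fix $p$ strictly between $\beta W(e_0)$ and $W(e_0)$. For $e$ close to $e_0$,

$$P^+_\omega(e)\le\beta W(e)\le p\le W(e)\le P^-_\omega(e).\qquad∎$$

In both parts of the proof below, $\mathcal H$ is a finite dimensional space of loads with the norm $\|\cdot\|_\Omega$. The operator $B$ is the inclusion, and $\bar f$ is orthogonal to $\mathcal H$. Then

$$R(\Omega)^2=2\alpha-\|\bar f\|_\Omega^2,\qquad Z=\{\bar f+\xi \mid \xi\in\mathcal H,\ \|\xi\|_\Omega=R(\Omega)\}. \tag{4.2}$$

This is the "Hard case II" of [5]. We always choose $\ell$ so that $p$ has the value given by Lemma 4.4.

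*Proof of Theorem 4.3, item 1.* Fix $M=n$ and let $L\to\infty$. Let $\mathbf 1_i$ be the coordinate vectors of $\mathbb R^n$, and put $\phi_i=f_0+Lf(\mathbf 1_i)$. Since $\|f_0\|_\Omega=O(\sqrt L)$, Lemma 4.4 shows that $\phi=\sum_iy_i\phi_i$ satisfies

$$\|\phi\|_\Omega=(1+o(1))L|y|,\qquad\|\phi\|_{\Omega'}\le(1-c+o(1))L|y|. \tag{4.3}$$

For $L$ large, the $\phi_i$ are therefore linearly independent. There are also numbers $t_i\to1$ with $\|t_i\phi_i\|_\Omega=L$.

Write the affine hull of the loads $t_i\phi_i$ as $\bar f+\mathcal H$, with $\bar f$ orthogonal to $\mathcal H$, and take $\alpha=L^2/2$. Since $n\ge2$, strict convexity gives $\mathcal C(\Omega,\bar f)<\alpha$. By (4.2), each $t_i\phi_i$ is critical, and the span of $Z$ has dimension exactly $n$.

A perturbation with fewer than $n$ sites leaves some cell, say the $i$-th, without a site. Outside that cell, the critical load $f=t_i\phi_i$ satisfies

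$$|He_f-\sigma_0|=|t_i(\sigma_0+L\sigma_i)-\sigma_0|\le|t_i-1|+CLe^{-2L}\le\eta$$

for $L$ large. All terms of the sum in (2.3) are then nonpositive at this load. Hence $\Omega$ is $(n-1)$-stationary.

On the other hand, (4.3) gives $R(\Omega')>R(\Omega)$, while $|\Omega|/|\Omega'|=L/(4w)\to\infty$. ∎

*Proof of Theorem 4.3, item 2.* Put $j=k-n+1$, $M=k+j$ and $\Lambda=M/j$. By assumption $\Lambda$ is large.

*Step 1: a subspace of amplitudes.* There is an $M\times2j$ matrix $\Psi$ with entries $\pm1$ such that

$$\|\Psi x\|_1\ge\tfrac12M|x|\qquad\forall x\in\mathbb R^{2j}. \tag{4.4}$$

This is a standard form of the embedding of Euclidean spaces in $\ell_1^M$, see [14], and we recall the argument. For independent uniform signs, Khintchine's inequality gives $\mathbb E\|\Psi x\|_1\ge M|x|/\sqrt3$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{|x|\le1}\big|\,\|\Psi x\|_1-\mathbb E\|\Psi x\|_1\big|\le4\sqrt{2jM}.$$

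For $\Lambda$ large, some realization therefore satisfies (4.4).

Let $Y=\ker\Psi^{\mathsf T}$, of dimension $M-2j=n-1$. We claim that for every set $S\subset\{1,\dots,M\}$ with $j$ elements, there exists $y^S\in Y$ such that

$$|y^S_i|\le1\quad(i\notin S),\qquad\Lambda/4\le|y_i^S|\le\Lambda\quad(i\in S). \tag{4.5}$$

By averaging over signs, we find a vector $u$, with entries $\pm1$ on $S$ and $0$ elsewhere, such that $|\Psi^{\mathsf T}u|^2\le2j^2$. Then $|\Psi^{\mathsf T}(\Lambda u/3)|<M/2$.

The convex set $\Psi^{\mathsf T}[-1,1]^M$ has support function $\|\Psi x\|_1$. By (4.4) it contains the ball of radius $M/2$. Hence $\Psi^{\mathsf T}(\Lambda u/3)=\Psi^{\mathsf T}v$ for some $v\in[-1,1]^M$. The vector $y^S=\Lambda u/3-v$ satisfies (4.5) as soon as $\Lambda\ge12$.

*Step 2: the data.* We shall fix a small constant $\eta_1$, then a small constant $c_1$, and finally $\Lambda_0$. Set

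$$L=c_1\Lambda,\qquad r=\eta_1\Lambda\sqrt j/5,\qquad\mathcal H=f(Y).$$

Let $f(y^0)$, with $y^0\in Y$, be the orthogonal projection of $f_0$ on $\mathcal H$. Put $\bar f=f_0-f(y^0)$ and $2\alpha=\|\bar f\|_\Omega^2+r^2$.

By Lemma 4.4, $|y^0|=o(1)$ as $\Lambda\to\infty$. In particular $\bar f\ne0$. By (4.2), $R(\Omega)=r$ and the span of $Z$ has dimension $n$.

*Step 3: stationarity.* A perturbation with at most $k$ sites leaves a set $S$ of $j$ cells without a site. By (4.5) and Lemma 4.4, $\|f(y^S)\|_\Omega\ge\Lambda\sqrt j/5$. Therefore the load $f=\bar f+tf(y^S)$ is critical for some $t\in(0,\eta_1]$. In every cell not belonging to $S$,

$$|He_f-\sigma_0|\le\sum_i|ty_i^S-y_i^0|\,|\sigma_i|\le C(\eta_1+|y^0|)+C\Lambda e^{-2c_1\Lambda}.$$

Choose $\eta_1\le1$ with $C\eta_1\le\eta/2$. Whatever the constant $c_1>0$, the right hand side is at most $\eta$ for $\Lambda$ large. Thus $\Omega$ is $k$-stationary.

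*Step 4: the competitor.* We have

$$\|\bar f\|^2_{\Omega'}\le\varepsilon^{-1}\|f_0\|_\Omega^2\le CML=25\,Cc_1r^2/\eta_1^2 .$$

Choose $c_1$ so that this is at most $c^2r^2$. For $\xi\in\mathcal H$ with $\|\xi\|_\Omega\le r$, we get

$$\|\bar f+\xi\|_{\Omega'}\le cr+(1-c)r=r<\sqrt{2\alpha}.$$

Hence $R(\Omega')>R(\Omega)$. Finally, $|\Omega|/|\Omega'|=c_1\Lambda/(4w)$ and $\Lambda\ge k/j$. ∎

*Remark 4.5.* The computations of [5] assume that the largest eigenvalue of $B^*A_\Omega^{-1}B$ is simple, so that there are at most two critical loads. The example of item 1 with $n=2$ satisfies this assumption, since $\dim\mathcal H=1$. The norm of $\mathcal H$ is then also a multiple of the $L^2$ norm. Thus one site is insufficient even in that case, whereas two sites give $K=1$ by Theorem 3.2.

*Remark 4.6.* By (3.1) and Theorems 3.2 and 4.3, the planar gap for a thick family grows between the first and the fifth power of $k/(k-n+1)$. We have not determined the exact rate. We also do not know whether the constant $9$ for ellipses is optimal.

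## Appendix A. Sparse averages of quadratic forms

The next lemma is the barrier argument of [6], with the two barriers run separately. See [7] for a related use, and [11] for forms of arbitrary rank. We include the proof because the value $n-1$ in $\lambda_q^\pm$ is needed at the threshold $k=n$.

**Lemma A.1.** *Let $x\mapsto a(x)$ be an integrable map from a probability space into the nonnegative quadratic forms on a space of dimension $n$, with mean $\bar a$.*

1. *For every $q\ge n$ there exist $x_1,\dots,x_q$ such that $\frac1q\sum_ia(x_i)\ge\lambda_q^-\bar a$.*
2. *For every $q\ge1$ there exist $x_1,\dots,x_q$ such that $\frac1q\sum_ia(x_i)\le\lambda_q^+\bar a$.*

*Repetitions are allowed.*

*Proof.* Almost every $a(x)$ vanishes on the kernel of $\bar a$, and both bounds improve when $n$ decreases. Passing to the quotient, we may assume that $\bar a$ is the identity matrix. The cases $n\le1$ are obvious, so let $n\ge2$ and $\varphi=\sqrt{(n-1)/q}$.

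Let $T>0$, $a=VV^{\mathsf T}$ and $t>0$. Woodbury's formula and the inequality $V^{\mathsf T}T^{-1}V\le\operatorname{tr}(T^{-1}a)I$ give

$$\operatorname{tr}(T\pm a/t)^{-1}\le\operatorname{tr}T^{-1}\mp\frac{\operatorname{tr}(T^{-2}a)}{t\pm\operatorname{tr}(T^{-1}a)}. \tag{A.1}$$

For the lower signs we assume $\operatorname{tr}(T^{-1}a)<t$, which also ensures $T-a/t>0$.

Call a matrix $S$ *good* if $S>0$ and $\operatorname{tr}S^{-1}\le\varphi$. The matrix $S_0=(n/\varphi)I$ is good, and every good matrix satisfies $S\ge I/\varphi$.

(1) Here $\varphi<1$. Let $S$ be good, and put $T=S-I>0$ and

$$\Delta=\operatorname{tr}T^{-1}-\operatorname{tr}S^{-1}=\operatorname{tr}(T^{-1}S^{-1})>0 .$$

By Cauchy–Schwarz, $\Delta^2\le\operatorname{tr}(T^{-2}S^{-1})\operatorname{tr}S^{-1}\le\operatorname{tr}(T^{-2}S^{-1})$. It follows that

$$\operatorname{tr}T^{-2}=\Delta+\operatorname{tr}(T^{-2}S^{-1})\ge\Delta+\Delta^2.$$

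The quantity $\operatorname{tr}(T^{-2}a(x))/\Delta-\operatorname{tr}(T^{-1}a(x))$ therefore has mean at least $1+\Delta-\operatorname{tr}T^{-1}\ge1-\varphi$. Choose $x$ at which it is at least $1-\varphi$. By (A.1), the matrix $S-I+a(x)/(1-\varphi)$ is good.

After $q$ such steps starting from $S_0$, we obtain

$$\frac1{1-\varphi}\sum_ia(x_i)\ge\Big(q-\frac{n-1}\varphi\Big)I=q(1-\varphi)I .$$

(2) Let $S$ be good, and put $T=S+I$ and

$$\Delta=\operatorname{tr}S^{-1}-\operatorname{tr}T^{-1}=\operatorname{tr}(T^{-1}S^{-1})\ge\operatorname{tr}T^{-2}.$$

The quantity $\operatorname{tr}(T^{-2}a(x))/\Delta+\operatorname{tr}(T^{-1}a(x))$ has mean at most $1+\varphi$. Choose $x$ at which it is at most $1+\varphi$. Then $\operatorname{tr}(T^{-1}a(x))<1+\varphi$, and (A.1) shows that $S+I-a(x)/(1+\varphi)$ is good.

After $q$ such steps starting from $S_0$, we obtain

$$\frac1{1+\varphi}\sum_ia(x_i)\le\Big(q+\frac{n-1}\varphi\Big)I=q(1+\varphi)I.\qquad∎$$
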